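\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\allowdisplaybreaks

\def\bb{\mathbf{b}}
\def\be{\mathbf{e}}
\def\bg{\mathbf{g}}
\def\bu{\mathbf{u}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}
\def\bG{\mathbf{G}}
\def\btheta{\boldsymbol{\theta}}
\def\bzeta{\boldsymbol{\zeta}}
\def\bxi{\boldsymbol{\xi}}
\def\bSigma{\boldsymbol{\Sigma}}
\def\calD{\mathcal{D}}
\def\calE{\mathcal{E}}
\def\E{\mathbb{E}}
\newcommand{\rms}[1]{\lVert #1\rVert_{\E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Convergence Proof for Distributed Edge Learning under Imperfect Data Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Karbalayghareh, Love, and Brinton stated a non-convex convergence bound for federated learning on accumulating, noisily sensed data. We give a short, self-contained proof for the whole stepsize range $\eta\tau\le 1/L$. Adding the upper and lower smoothness inequalities at the aggregated model reduces a communication round to a statement about one device, and that device's own loss decrease pays for its drift. The proof uses four of the eight original assumptions and needs no perturbation decomposition or drift recursion. It also removes two terms from the bound and lowers one constant.
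\end{abstract}

\section{Introduction}
\label{sec:intro}
In federated learning (FL), edge devices run stochastic gradient descent (SGD) on their own data and a server averages the resulting models~\cite{FedAvg}. When the devices keep sensing during training, the objective is built from noisy samples and changes in every round. Karbalayghareh, Love, and Brinton~\cite[Thm.~1]{KLB} bound the average squared gradient norm in this setting, for $L$-smooth losses, $\tau$ local steps, and any stepsize $\eta\le 1/(L\tau)$.

Their argument treats a round as one gradient step with three perturbations, due to sensing, local computation, and dataset growth. Each is bounded separately, and their cross terms are then controlled. The multi-step analysis is contained in the computation estimate~\cite[Eq.~(17)]{KLB}, which is attributed to the literature without proof. That estimate does not hold as written, because several exact gradient steps differ from one long step (Section~\ref{sec:ex-perturbation}).

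In this work, we prove the bound by a shorter route with two lemmas. The first is deterministic and removes all interaction between devices. The second concerns one device and is the sum of two estimates in which the gradients along the local path cancel. No earlier convergence result is used.

The closest literature falls into three groups. \emph{Sensing-aware FL} includes the journal version~\cite{KLBjournal} of~\cite{KLB}. It proves local-step estimates, but they require $\eta\tau L\le1/2$, involve a gradient-norm bound, and serve a different inequality. \emph{Client-drift analyses}~\cite{SCAFFOLD,FedNova,WangHuang} bound the local displacements in terms of the gradient at the broadcast model and absorb them into the server's descent. They give sharper rates for small $\eta$, but the absorption restricts $\eta\tau L$ to a constant below one. \emph{Device-by-device analyses} are nearest to ours: Mime~\cite[Lemma~4]{Mime} uses weak convexity to control model averaging, and Patel \emph{et al.}~\cite{Patel} analyze convex local SGD in a single-machine style. We borrow that averaging idea, the descent inequality for inexact gradients~\cite{PAGE,Biased}, and the use of gradients along the path to bound displacements~\cite{ZhouCong}. The final telescoping follows~\cite{KLB}. Our contribution is the pairing of inequalities in Lemma~\ref{lem:server} and the resulting cancellation in Lemma~\ref{lem:device}.

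The proof is contained in Sections~\ref{sec:round} and~\ref{sec:main}. The examples in Section~\ref{sec:examples} are independent of it.

\section{System Model}
\label{sec:model}
We use the model of~\cite{KLB}. In round $t$, device $n\in[N]$ adds $\overline D_{n,t}$ newly sensed samples to its dataset, which becomes $\calD_{n,t}$ and has size $D_{n,t}$. The sample counts are given. With $D_t=\sum_nD_{n,t}$, $w_{n,t}=D_{n,t}/D_t$, and per-sample loss $f$, the local and global losses at $\btheta\in\mathbb R^d$ are
\begin{align}
F_{n,t}(\btheta)=\frac1{D_{n,t}}\sum_{\bu\in\calD_{n,t}}f(\btheta,\bu),\quad
F_t=\sum_{n}w_{n,t}F_{n,t}. \label{eq:loss}
\end{align}
Starting from $\btheta_{n,t}^{(1)}=\btheta_t$, the devices and the server compute
\begin{align}
\btheta_{n,t}^{(i+1)}&=\btheta_{n,t}^{(i)}-\eta\nabla F_n\bigl(\btheta_{n,t}^{(i)};\bxi_{n,t}^{(i)}\bigr),\quad i\in[\tau], \label{eq:local}\\
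\btheta_{t+1}&=\textstyle\sum_nw_{n,t}\,\btheta_{n,t}^{(\tau+1)}. \label{eq:server}
\end{align}
Here $F_n(\cdot\,;\bxi)$ is the mean loss on $\bxi$, and each $\bxi_{n,t}^{(i)}$ is a fresh uniformly random mini-batch of size $B$ from $\calD_{n,t}$.

\subsection{Sensing Model}
A sample sensed in round $\ell$ with modality $m_{n,\ell}$, power $p^s_{n,\ell}>0$, and resolution $q_{n,\ell}>0$ carries additive Gaussian noise with covariance $\bSigma_n^{(m_{n,\ell})}/(p^s_{n,\ell}q_{n,\ell})\succeq0$. We need this model only to write down the original bound.

\section{Convergence Analysis}
\label{sec:analysis}
We keep four assumptions of~\cite{KLB}, with their original labels.
\begin{enumerate}[leftmargin=2.2em]
\item[\emph{A1.}] \emph{Smoothness:} $\nabla f(\cdot,\bu)$ is $L$-Lipschitz for every $\bu$.
\item[\emph{A2.}] \emph{Loss range:} $F_{\inf}\le F_t(\btheta)\le F_{\sup}$ for all $\btheta,t$. Write $\Delta_F=F_{\sup}-F_{\inf}$.
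\item[\emph{A5.}] \emph{Variance:} If $F_n^\infty$ is the population loss of device $n$, then for all $\btheta,n,t,i$,
\[
\E\|\nabla F_n(\btheta;\bxi_{n,t}^{(i)})-\nabla F_n^\infty(\btheta)\|^2\le\sigma_{n,t}^2,
\]
where $\sigma_{n,t}^2\triangleq\sigma_B^2/B+\sigma_{\rm pop}^2/D_{n,t}$.
\item[\emph{A8.}] \emph{Heterogeneity:} $\E\|\nabla F_{n,t}(\btheta)-\nabla F_t(\btheta)\|^2\le\Gamma^2$ for all $\btheta,n,t$.
\end{enumerate}

We read these assumptions in the way that~\cite{KLB} uses them. First, A2 holds whichever samples are sensed, so it bounds the mean loss of any batch. This is needed for the step $|F_{t+1}-F_t|\le\delta_t$ in~\cite{KLB}, and~\cite{KLBjournal} states its loss bound per sample. Second, A5 and A8 hold conditionally on the past (the data sensed so far and the earlier mini-batches), so they apply at the iterates. Section~\ref{sec:examples} shows that the bound of~\cite{KLB} is false if either convention is dropped.

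The quantities appearing in that bound are
\begin{align*}
\calE_t^c&=\eta^2\tau^2\sum_nw_{n,t}V_{n,t},\qquad V_{n,t}\triangleq\Gamma^2+\sigma_{n,t}^2/\tau,\\
\calE_t^s&=\sum_n\frac{w_{n,t}}{D_{n,t}^2}\sum_{\ell=0}^t\frac{\overline D_{n,\ell}\,\mathrm{tr}\bigl(\bG_n(\btheta_t)\bSigma_n^{(m_{n,\ell})}\bigr)}{p^s_{n,\ell}\,q_{n,\ell}},\\
\calE_t^d&=2\rho_tG^2,\qquad\delta_t=\rho_t\Delta_F,\qquad\rho_t\triangleq\sum_n\frac{\overline D_{n,t+1}}{D_{t+1}},
\end{align*}
and $\Phi_t=\calE_t^s+2(\calE_t^c+\calE_t^d)$. The sensitivity matrices $\bG_n\succeq0$ and the gradient-norm bound $G$ come from the four omitted assumptions. We use only that $\calE_t^s,\calE_t^d\ge0$.

\subsection{One-Round Estimates}
\label{sec:round}
Put $h=\eta\tau$ and $\alpha=Lh$, and assume $\alpha\le1$. Fix a round $t$ and drop it from $F_t$, $w_{n,t}$, $\sigma_{n,t}$, and $V_{n,t}$. By A1,
\begin{align}
|F(\by)-F(\bx)-\nabla F(\bx)^\top(\by-\bx)|\le\tfrac L2\|\by-\bx\|^2. \label{eq:smooth}
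\end{align}
Let $0<s\le1/L$, let $\bx,\bz$ be fixed, and let $\be$ have mean zero. Taking $\by=\bx-s(\bz+\be)$ in~\eqref{eq:smooth}, using $Ls^2\|\bz\|^2\le s\|\bz\|^2$, and completing the square gives the usual descent inequality
\begin{align}
\E F\bigl(\bx-s(\bz+\be)\bigr)&\le F(\bx)-\tfrac s2\|\nabla F(\bx)\|^2\notag\\
&\quad+\tfrac s2\|\bz-\nabla F(\bx)\|^2+\tfrac{Ls^2}2\E\|\be\|^2. \label{eq:descent}
\end{align}
With $\bz=\nabla F(\bx)$ and $\be=\mathbf0$, this and A2 show that $\nabla F$ is bounded, so all moments below are finite.

From now on, $\bx=\btheta_t$ and $\bg=\nabla F(\bx)$. Let $\bz_n$ be the mean of the $\tau$ stochastic gradients of device $n$, so that the device returns $\bx_n=\bx-h\bz_n$. The proof rests on the penalized loss
\begin{align}
W_n\triangleq F(\bx_n)+\tfrac h2\|\bz_n-\bg\|^2. \label{eq:W}
\end{align}

\begin{lemma}[Aggregation]
\label{lem:server}
For every realization,
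\[
2F(\btheta_{t+1})\le F(\bx)-\tfrac h2\|\bg\|^2+\textstyle\sum_nw_nW_n.
\]
\end{lemma}

\begin{proof}
We have $\btheta_{t+1}=\bx-h\bar\bz$ with $\bar\bz=\sum_nw_n\bz_n$. By~\eqref{eq:descent} with $s=h$ and $\be=\mathbf0$,
\begin{align}
F(\btheta_{t+1})\le F(\bx)-\tfrac h2\|\bg\|^2+\tfrac h2\|\bar\bz-\bg\|^2. \label{eq:upper}
\end{align}
Next, bound each $F(\bx_n)$ from below by~\eqref{eq:smooth} centered at $\btheta_{t+1}$, and average with weights $w_n$. The linear terms sum to zero and $Lh^2\le h$, so
\begin{align}
F(\btheta_{t+1})\le\textstyle\sum_nw_n\bigl[F(\bx_n)+\tfrac h2\|\bz_n-\bar\bz\|^2\bigr]. \label{eq:lower}
\end{align}
Add~\eqref{eq:upper} and~\eqref{eq:lower}, and use the identity
\[
\textstyle\|\bar\bz-\bg\|^2+\sum_nw_n\|\bz_n-\bar\bz\|^2=\sum_nw_n\|\bz_n-\bg\|^2.\qedhere
\]
\end{proof}

\begin{lemma}[Single device]
\label{lem:device}
For every $n$,
\[
\E W_n\le\E F(\bx)+\tfrac h2(7+4\alpha)V_n.
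\]
\end{lemma}

\begin{proof}
Write $\rms{\cdot}=(\E\|\cdot\|^2)^{1/2}$. The local iterates $\by_i=\btheta_{n,t}^{(i+1)}$ run from $\by_0=\bx$ to $\by_\tau=\bx_n$ and satisfy
\[
\by_{i+1}=\by_i-\eta(\bg_i+\bb_i+\be_i),
\]
where $\bg_i=\nabla F(\by_i)$, $\bb_i=\nabla F_{n,t}(\by_i)-\bg_i$, and the mini-batch error $\be_i$ has mean zero given the past. A8 gives $\rms{\bb_i}\le\Gamma$. A5 gives $\rms{\be_i}\le\sigma_n$, because a mean-square deviation is smallest about the mean.

Let $R^2=\frac1\tau\sum_{i=0}^{\tau-1}\rms{\bg_i}^2$. Apply~\eqref{eq:descent} to each step, conditionally on the past, with $s=\eta$ and $\bz=\bg_i+\bb_i$. Summing and using $L\eta\le1/\tau$,
\begin{align}
\E F(\bx_n)\le\E F(\bx)-\tfrac h2R^2+\tfrac h2V_n. \label{eq:gain}
\end{align}

It remains to bound the penalty in~\eqref{eq:W}. Put $K=\Gamma+\sigma_n/\sqrt\tau$, so that $K^2\le2V_n$. The $\be_j$ are orthogonal, so for $i\le\tau$,
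\[
\textstyle\rms{\sum_{j<i}(\bb_j+\be_j)}\le i\Gamma+\sqrt i\,\sigma_n\le\sqrt{i\tau}\,K.
\]
Also, $\rms{\sum_{j<i}\bg_j}\le\sqrt{i\tau}\,R$ by Cauchy--Schwarz. Hence
\[
\rms{\bg_i-\bg}\le L\rms{\by_i-\bx}\le\alpha\sqrt{i/\tau}\,(R+K).
\]
Now $\bz_n-\bg=\frac1\tau\sum_{i<\tau}(\bg_i-\bg)+\frac1\tau\sum_{i<\tau}(\bb_i+\be_i)$, and $\frac1\tau\sum_{i<\tau}\sqrt{i/\tau}\le\int_0^1\sqrt s\,ds=\frac23$. With $c=3+2\alpha\le5$, we get
\[
\rms{\bz_n-\bg}\le\tfrac{2\alpha}3(R+K)+K\le\tfrac13(2R+cK).
\]
By Cauchy--Schwarz again,
\begin{align}
\E\|\bz_n-\bg\|^2\le\tfrac{4+c}9(R^2+cK^2)\le R^2+2cV_n. \label{eq:cost}
\end{align}
Add $h/2$ times~\eqref{eq:cost} to~\eqref{eq:gain}. The terms in $R^2$ cancel, and $1+2c=7+4\alpha$.
\end{proof}

\subsection{Main Convergence Result}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Assume A1, A2, A5, and A8, and let $0<\eta\tau\le1/L$. For every $T\ge1$, the iterates~\eqref{eq:local}--\eqref{eq:server} satisfy
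\begin{align}
\frac1T&\sum_{t=0}^{T-1}\E\|\nabla F_t(\btheta_t)\|^2\le\frac{4(\E F_0(\btheta_0)-F_{\inf})}{\eta\tau T}\notag\\
&+\frac{7+4L\eta\tau}{\eta^2\tau^2T}\sum_{t=0}^{T-1}\calE_t^c+\frac4{\eta\tau T}\sum_{t=0}^{T-1}\delta_t. \label{eq:new}
\end{align}
In particular, the bound of~\cite[Thm.~1]{KLB} holds:
\begin{align}
\frac1T&\sum_{t=0}^{T-1}\E\|\nabla F_t(\btheta_t)\|^2\le\frac{4(\E F_0(\btheta_0)-F_{\inf})}{\eta\tau T}\notag\\
&+\frac1T\sum_{t=0}^{T-1}\left[\frac{2L\Phi_t}{\eta\tau}+\frac{8(\calE_t^c+\calE_t^d)}{\eta^2\tau^2}+\frac{4\delta_t}{\eta\tau}\right]. \label{eq:old}
\end{align}
\end{theorem}

\begin{proof}
Take expectations in Lemma~\ref{lem:server} and insert Lemma~\ref{lem:device}. Since $\sum_nw_nV_n=\calE_t^c/h^2$,
\[
\E\|\nabla F_t(\btheta_t)\|^2\le\frac4h\E\bigl[F_t(\btheta_t)-F_t(\btheta_{t+1})\bigr]+\frac{7+4\alpha}{h^2}\calE_t^c.
\]
If $H$ is the mean loss of the samples added in round $t+1$, then $F_{t+1}-F_t=\rho_t(H-F_t)\le\delta_t$ by A2. We may therefore replace $-F_t(\btheta_{t+1})$ by $\delta_t-F_{t+1}(\btheta_{t+1})$. The sum over $t$ telescopes, and $F_T\ge F_{\inf}$ gives~\eqref{eq:new}. Finally, $\calE_t^c$ has coefficient $(8+4\alpha)/(h^2T)$ in~\eqref{eq:old}, and $\calE_t^s,\calE_t^d\ge0$. So~\eqref{eq:new} implies~\eqref{eq:old}.
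\end{proof}

\subsection{Implications of the Proof}
\label{sec:implications}
The terms $\calE_t^s$ and $\calE_t^d$ are absent from~\eqref{eq:new} for simple reasons. The loss~\eqref{eq:loss} is defined on the sensed samples, so sensing noise is already part of the function being minimized. The dataset is fixed during a round, so its growth costs only $\delta_t$. This does not make sensing noise harmless: it can affect $\sigma_{n,t}$ and $\Gamma$, and it separates $F_t$ from the loss on clean signals studied in~\cite{KLBjournal}. Note also that the proof uses smoothness only for the global loss $F_t$.

\section{Examples}
\label{sec:examples}
The first example shows why we avoid the perturbation estimate of~\cite{KLB}. The other two show that the conventions of Section~\ref{sec:analysis} are needed for~\eqref{eq:old} itself. In all three, $d=B=L=\eta\tau=1$, the sensing covariances are zero, and $\nabla f$ is Lipschitz in $\bu$. Thus $\calE_t^s=0$, and the sensing assumptions A3, A4, and A6 of~\cite{KLB} hold.

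\subsection{Comparison with a Single Gradient Step}
\label{sec:ex-perturbation}
The argument in~\cite[Eqs.~(17), (20)]{KLB} uses $\E\|\bzeta_t\|^2\le\Phi_t$ for $\bzeta_t=\btheta_{t+1}-\btheta_t+\eta\tau\nabla F_t(\btheta_t)$. Take $N=1$ and $f(\theta,\bu)=\cos\theta$, with $\sigma_B=\sigma_{\rm pop}=\Gamma=0$ and $G=1$. A local step is $\theta\mapsto\theta+\tau^{-1}\sin\theta$, so
\[
|\zeta_0|/|F_0'(\theta_0)|\to(1+1/\tau)^\tau-2\qquad\text{as }\theta_0\to0.
\]
For $\tau\ge2$ and small $\theta_0\ne0$, the perturbation $\zeta_0$ is thus nonzero, and it does not depend on the dataset size. Yet $\Phi_0=4\rho_0$ is arbitrarily small for a large initial dataset.

Moreover, the square of this limit tends to $(e-2)^2>1/2$ as $\tau\to\infty$. Hence~\eqref{eq:upper} alone cannot give the decrease $\frac h4\|\bg\|^2$ per round, even if its last term is computed exactly. Adding~\eqref{eq:lower} removes this obstacle.

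\subsection{Loss Range Along One Data Sequence}
Suppose A2 is required only for the realized functions $F_0,\dots,F_T$. For an integer $k\ge2$, take $T=k^3$, $r=k^{-2}$, $A=2/k$, $N=1$, and $f(\theta,u)=A\sin(\theta+u)$. Let $y$ solve $\dot y=-r\cos y$ with $y(0)=0$, and put $\omega=-y(1)$, so that $|\omega|\le r$. With two samples per round, we can arrange that
\[
F_t(\theta)=r\sin(\theta+\omega t),\qquad0\le t\le T.
\]
Indeed, $(t+1)F_t-tF_{t-1}$ is a sinusoid of amplitude at most $r+Tr^2\le A$, so it is the mean of two losses $f(\cdot,u)$. We may take $F_{\sup}=-F_{\inf}=r$, $\Gamma=0$, and $G=\sigma_B=\sigma_{\rm pop}=A$, with population uniform on $[0,2\pi]$.

Let $\theta_0=0$ and $\tau\to\infty$. The mini-batch and discretization errors accumulated in a round are $O(\tau^{-1/2})$ in root mean square. By Gr\"onwall's inequality, each round therefore tends to the unit-time gradient flow of $F_t$, and $\theta_t\to-\omega t$ in mean square. The left side of~\eqref{eq:old} tends to $r^2=k^{-4}$. Since $\calE_t^c\to0$ and $\rho_t=1/(t+2)$, the limit of the right side is $O((r+A^2)T^{-1}\log T)=O(k^{-5}\log k)$. So~\eqref{eq:old} fails for large $k$ and $\tau$.

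\subsection{Moment Bounds at Deterministic Points Only}
Suppose A5 and A8 are required only for deterministic $\theta$, on average over the data. Take $N=\tau=2$. Let $\chi$ be smooth and compactly supported, with $|\chi''|\le1/2$ and $\chi(y)=\gamma y^2$ near $0$ for some $\gamma>0$. Let $\psi(y)=-\lambda\arctan y$ with $0\le\lambda\le1/2$, and set
\[
f(\theta,\bu)=\psi(\theta-u_1)+\cos(u_2)\,\chi(\theta-u_1).
\]
Draw $U$ once, uniformly from $[1,J+1]$. In each round, one device senses $(U,0)$ and the other $(U,\pi)$, so $F_t(\theta)=\psi(\theta-U)$. Because $\psi'$ and $\chi'$ are square integrable, $\Gamma^2$, $\sigma_B^2$, $\sigma_{\rm pop}^2$, and $G^2$ can all be taken $O(1/J)$. The right side of~\eqref{eq:old} is then $O(1/J+T^{-1}\log T)$.

The variable $y_t=\theta_t-U$ obeys $y_{t+1}=M(y_t)$ for a continuous increasing map $M$ that does not depend on $U$ or $J$. If $\lambda=0$, then $M(y)=(1+\gamma^2)y$ near $0$. We can thus fix $y_*\in(-1,0)$ and a small $\lambda>0$ with $M(y_*)<y_*$. Since $\psi'<0$, we also have $M(y)>y$ for all $y$ below some $-b$. For $\theta_0=0$, the sequence $y_t$ is monotone, stays below $y_*$, and cannot decrease to $-\infty$. It therefore converges to a fixed point in $[-b,y_*]$. By bounded convergence, the limit of the left side of~\eqref{eq:old} as $T\to\infty$ is at least $\min_{[-b,y_*]}(\psi')^2>0$, whatever $J$ is. So~\eqref{eq:old} fails for large $J$ and $T$.

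\section{Conclusion}
\label{sec:conclusion}
The convergence bound of~\cite{KLB} follows from one deterministic aggregation inequality and one estimate for a single device. The proof covers every $\eta\tau\le1/L$, makes no use of the sensing or gradient-norm assumptions, and gives the stronger bound~\eqref{eq:new}.

\end{document}
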